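# How ReLU Units Die: Long-Term Behavior of Single-Unit Error Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified linear units (ReLUs) can stop firing during training. Douglas and Yu studied this effect for one unit with Gaussian inputs and a linear target. They replaced the update by a linear surrogate and showed that its mean weights converge exponentially, at a rate governed by the activation probability. We analyze the unmodified update under the same signal model, for every dimension, input mean, nonzero initial weight vector, and constant step size below $1/\ln 2$. Almost surely, the unit either converges to the optimum or dies according to a single law: it fires $(\log k)^{1/6+o(1)}$ times in $k$ iterations, and its bias is $-(\log k)^{1+o(1)}$. Death has positive probability from every start other than the optimum, however small the step size, and the mean bias diverges. With Gaussian label noise of any positive variance, death has probability one.

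## 1. Introduction

ReLUs are a standard component of neural networks. A unit with weights $w\in\mathbb R^L$ and bias $b$ computes $y=w^Tx+b$ and outputs $\max(0,y)$. With $\theta=(b,w)$ and $\bar x=(1,x)$, error backpropagation toward a target $d$ is

$$\theta_{k+1}=\theta_k+\eta\,(d_k-y_k)\,\mathbf 1\{y_k>0\}\,\bar x_k. \tag{1}$$

The weights move only when the unit *fires*, that is, when $y>0$. A unit that almost never fires is said to die.

Douglas and Yu [1] replaced the gate $\mathbf 1\{y>0\}$ in (1) by $\mathbf 1\{d>0\}$. They showed that all but three modes of the resulting mean recursion have the form $(1-\eta\Pr[d>0])^k$, and they interpreted dying as slow convergence. They compared the surrogate with (1) by simulation.

For gradient methods on the population loss with a rectified target, Vardi, Yehudai and Shamir [2] gave conditions for linear convergence and examples of failure. Awasthi, Tang and Vijayaraghavan [3] treated arbitrary labels when the bias is moderate. Death has been linked to initialization [4], to momentum [5], and to large steps [6]. Cornacchia et al. [7] proved death for large steps, random labels and standard-basis inputs, and they observed a negative drift of the bias in experiments with Gaussian inputs. Diffusion and absorbing random-walk models of death appear in [8, 9]. To our knowledge, the long-term behavior of the recursion (1) itself has not been determined.

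This paper determines it for the signal model of [1]. The findings are as follows.

1. Almost every run either converges or dies. Death has positive probability even with noiseless labels, an arbitrarily small step size, and a start arbitrarily near the optimum.
2. The firing count and the bias of a dying unit have exact exponents. They do not depend on the dimension, the input mean, the target or the step size.
3. For small steps, a converging run eventually obeys the surrogate of [1] exactly. Nevertheless, the mean weights of (1) diverge.

Section 2 states these results, and Section 3 proves the main theorem.

## 2. Long-Term Behavior

Let the samples be independent, with

$$x\sim\mathcal N(\mu,I_L),\qquad d=a^Tx+\bar c+\nu,\qquad a\ne0, \tag{2}$$

where $\nu\sim\mathcal N(0,\sigma^2)$ is independent of $x$. The model of [1] is the case $\sigma=0$. Put $\theta^*=(\bar c,a)$, and let $N_k$ count the firings in the first $k$ iterations. Define the events

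$$\mathcal C=\{\theta_k\to\theta^*\},\qquad \mathcal D=\big\{N_k=(\log k)^{1/6+o(1)}\ \text{ and }\ -b_k=(\log k)^{1+o(1)}\big\}.$$

**Theorem.** *Let $L\ge1$, $0<\eta<1/\ln2$ and $w_0\neq0$.*

*(a) If $\sigma=0$, then $\Pr[\mathcal C\cup\mathcal D]=1$. For each $\varrho>0$, $\Pr[\mathcal D]$ is bounded away from zero over all starts with $|\theta_0-\theta^*|\ge\varrho$.*

*(b) If $\sigma>0$, then $\Pr[\mathcal D]=1$.*

**Corollary.** *Under these assumptions, $E\{b_k\}\to-\infty$ unless $\sigma=0$ and $\theta_0=\theta^*$.*

*Proof.* We have $b_{k+1}\le b_k-\eta (y_k)_++\eta|d_k|$. The event $w_k^Tx_k\ge0$ implies $y_k\ge b_k$, and its conditional probability is bounded below. Hence $E\{(b_{k+1})_+\}\le(1-c)E\{(b_k)_+\}+C$ for some $c,C>0$, so $E\{(b_k)_+\}$ is bounded. The theorem and Fatou's lemma give $E\{(b_k)_-\}\to\infty$. ∎

The next statement shows that convergence also occurs, and it relates the converging runs to [1]. Its proof is the usual mean-square argument for interpolating problems, as in [10]. Let

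$$A=E\{\mathbf 1\{d>0\}\bar x\bar x^T\},\qquad A_4=E\{\mathbf 1\{d>0\}|\bar x|^2\bar x\bar x^T\}.$$

The first matrix is the one analyzed in [1].

**Proposition.** *Let $\sigma=0$. Suppose the least eigenvalue $m$ of $2A-\eta A_4$ is positive, as it is for small $\eta$. Then $\Pr[\mathcal C]\ge1-C|\theta_0-\theta^*|^2$. Almost surely on $\mathcal C$,*

$$\limsup_k|\theta_k-\theta^*|^{2/k}\le1-\eta m,$$

*and $\mathbf 1\{y_k>0\}=\mathbf 1\{d_k>0\}$ for all large $k$.*

*Proof.* Write $e=\theta-\theta^*$, and mark updated values by a prime. Then

$$|e'|^2=|e|^2+\eta\,\mathbf 1\{y>0\}(e^T\bar x)^2(\eta|\bar x|^2-2). \tag{3}$$

Fix $q\in(1-\eta m,1)$. By continuity, $E\{|e'|^2\}\le q|e|^2$ in a ball about $\theta^*$. Thus $q^{-k}|e_k|^2$, started at any time and stopped on leaving the ball, is a nonnegative supermartingale. The maximal inequality gives the probability bound, and almost sure boundedness gives the rate. The two gates differ only if $|d|\le|e||\bar x|$, which has conditional probability $O(|e|^{1/2})$. The conditional Borel–Cantelli lemma gives the last claim. ∎

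## 3. Statistical Analysis

We begin with an informal guide. Suppose $B=-b$ is large. The ratio $u=|w|/B$ then hovers near $B^{-1/3}$. About once in $B^{1/6}$ firings, a near-cancellation takes it down to $B^{-1/2}$. The unit then waits about $e^{cB}$ iterations for an input large enough to fire it. That input throws $u$ up to order one, and $B$ grows by a constant factor while $u$ comes back down.

In dimensions $L\ge2$ we must also show that $w$ does not become nearly orthogonal to $a$. Lemma 2 provides the estimate needed for this.

### 3.1. The chain of firings

Scaling $\theta$ and $d$ together, we may assume $|a|=1$. We delete the iterations at which the unit does not fire, and call each remaining iteration a *step*. Put

$$B=-b,\quad r=|w|,\quad n=w/r,\quad \alpha=a^Tn,\quad \tau=B/r.$$

At a step, $x=(\tau+\zeta)n+z$ and $y=r\zeta$. Here $\zeta>0$ has density proportional to $\exp(-(\tau-\mu^Tn)\zeta-\zeta^2/2)$, and $z$ is an $\mathcal N(\mu,I)$ vector projected onto $n^\perp$. The variables $\zeta,z,\nu$ are independent.

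The quantity $n^Tw'$ is a polynomial in $\zeta$ that equals $r$ at $\zeta=-\tau$. Hence $w'\ne0$ almost surely, and the steps form an infinite Markov chain.

For $B>0$, define the state variables

$$u=1/\tau,\quad \bar u=\min(u,1),\quad h=|\alpha|+\bar u,\quad v=(h/B)^{1/3},\quad \chi=u/|\alpha|,\quad \bar\chi=\min(\chi,1),$$

with $\chi=\infty$ if $\alpha=0$. Define also the step variables

$$G=\zeta/\bar u,\quad D=\frac{d}{r\bar u},\quad H=G-D,\quad Y=\bar u\tau+\bar u^2G,\quad M=1-\eta HY.$$

The update (1) becomes

$$w'=r(Mn-\eta\bar uHz),\qquad B'=B(1+\eta u\bar uH)\ge B-\eta|d|. \tag{4}$$

Bounding the angle between the lines spanned by $w$ and $w'$ gives

$$\big||\alpha'|-|\alpha|\big|\le\eta\bar u|H||z|/|M|. \tag{5}$$

Uniformly in the state, the density of $G$ is at most $Ce^{-g}$, is bounded below on bounded subsets of $(0,\infty)$, and tends to $e^{-g}$ as $u\to0$. In that limit,

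$$E\{|1-\eta G|\}\to1-\eta+2\eta e^{-1/\eta}<1. \tag{6}$$

This is where $\eta<1/\ln2$ is used.

For $r\ge2$ we also have

$$\Pr[|M|\le t]\le Ct. \tag{7}$$

To see this, fix $z$ and $\nu$. Then $H$ is affine in $G$ with slope $1-\alpha/r\ge1/2$, so $M$ is quadratic in $G$. Where $|M|\le1/2$, we have $HY\ge1/(2\eta)$ and

$$|\partial_GM|\ge\eta(Y/2+\bar u^2H)\ge c.$$

The last bound uses $Y\ge1$ if $u\le1$, and the arithmetic–geometric mean inequality otherwise. Since $G$ has bounded density, (7) follows.

**Conventions.** Constants $c,C>0$ and $q\in(0,1)$ may depend on the model and on $\eta$, and may change between occurrences. Lemmas 1 and 2 supply an exponent $\gamma$. We then fix a positive $\lambda\le\min(\gamma/10,10^{-3})$, small enough also for Lemma 6. The choice of $\gamma$ does not depend on $\lambda$.

At a large scale $R$, put

$$\omega=R^{-\lambda},\qquad \ell=\log R.$$

The notation $\tilde O$ hides fixed powers of $\ell$. Error terms are uniform in the state as $R\to\infty$.

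A step is *tame* if $G+|z|+|\nu|\le\ell^2$ and $|M|\ge1/R$. By (7), it is tame with probability $1-O(1/R)$. Each stage defined below is declared to *fail* at an untame step and on certain other rare events. Within a stage, one-step estimates are restricted to tame steps. Expectations of final values are restricted to the event of no failure.

### 3.2. Descents

Call a state *high* if $u>vB^{3\lambda}$. A *descent* starts at a high state with $R/2\le B\le2R$ and $u\le\omega^{-5}$, and ends at the first state that is not high. It fails if a step is untame, if it takes more than $\ell^2$ steps, if $B+r$ exceeds $R^2$, or if its final state has $u<v$.

**Lemma 1.** *There is $\gamma_0\in(0,1/10)$ with the following property. For $\lambda\le\gamma_0/10$, a descent fails with probability $O(\omega^2)$. For $0<\gamma\le\gamma_0$, large $R$, and each of $Z=1/h$ and $Z=B+r$,*

$$E\{Z_{\rm end}^\gamma\}\le Z^\gamma(1+\bar\chi^{3/4}),$$

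*where the right side is evaluated at the start.*

*Proof.* In a high state with $B\ge R/4$, we have $\bar u\ge vB^{3\lambda}$ and hence $\bar u\ge B^{-1/2}$. A tame step has $|d|=\tilde O(h/\bar u)$, so

$$|D|=\tilde O((v/\bar u)^3)=o(1),\qquad B'\ge B-\tilde O(B^{1/2}).$$

In particular, $B\ge R/4$ persists for $\ell^2$ steps.

Let $X=1+G+|z|$ and $\Gamma=CX^2(1+1/|M|)$, with $C$ large. By (7) and Hölder's inequality, $E\{\Gamma^{0.95}\}$ is bounded. Equations (4) and (5) give

$$u'\le CX^2u,\qquad \frac{\bar u}{\Gamma}\le\bar u'\le\Gamma\bar u,\qquad \big||\alpha'|-|\alpha|\big|\le\Gamma\bar u,\qquad \frac{B'+r'}{B+r}\le1+\Gamma\bar u. \tag{8}$$

For both choices of $Z$, it follows that $Z'/Z\le2\Gamma^2$ always, and that $Z'/Z\le1+4\chi\Gamma$ when $\chi\Gamma\le1/2$. Thus $((Z'/Z)^{0.1}-1)_+\le C\bar\chi^{3/4}\Gamma^{0.95}$. By concavity, for $\gamma\le1/10$,

$$E\{((Z'/Z)^\gamma-1)_+\}\le C\gamma\bar\chi^{3/4}. \tag{9}$$

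Next we show that, for a small fixed $\chi_1$, the function $U=\min(\chi,\chi_1)^{3/4}$ satisfies

$$E\{U'\}\le qU. \tag{10}$$

As $\chi\to0$ and $R\to\infty$, the ratio $\chi'/\chi$ converges in law to $|1-\eta G|$ with $G$ standard exponential. The $3/4$-moment of this limit is below one by (6). The ratio is at most $CX^2$ on $\{\chi\Gamma\le1/2\}$, and the complementary event has probability $O(\chi^{0.95})$. This proves (10) for $\chi\le\chi_1$.

For $\chi>\chi_1$, fix a small $t>0$ and take $\operatorname{sgn}0=1$. With probability bounded below,

$$|\nu|\le1,\qquad |z|\le t,\qquad -\operatorname{sgn}(\alpha)\,a^Tz\ge\tfrac t2\sqrt{1-\alpha^2}.$$

For bounded $G$ we have $M=1-\eta G(\bar u\tau+\bar u^2G)+o(1)$, where $\max(\bar u\tau,\bar u^2)=1$. So $M\in[t,2t]$ on an interval of values $G\asymp1$ of length at least $ct$.

On these events, (4) gives $r'\le Ctr$, $u'\le Ct\bar u$ and $|a^Tw'|\ge ct\bar ur$. Hence $\chi'\le Ct$. Choosing $Ct\le\chi_1/2$ proves (10) in this case too.

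By (9) and (10), $Z^\gamma(1+U)$ is a supermartingale for every $\gamma$ up to some $\gamma_0$. This gives the moment bound.

It remains to bound the failure probability. Untame steps contribute $O(\ell^2/R)$. By the maximal inequality, $B+r$ exceeds $R^2$ with probability at most $C(\omega^{-5}/R)^{\gamma_0}=O(\omega^2)$. While the descent continues we have $U\ge1/R$, so (10) bounds the probability of exceeding $\ell^2$ steps by $CRq^{\ell^2}$. Finally, (8) gives $u'/v'\ge c\Gamma^{-4/3}\omega^{-3}$. Hence $u'<v'$ has probability $O(\omega^{2.1})$ at each step. ∎

The next lemma describes the effect of a descent on a small alignment $\alpha$. Its closing integral computation is of the kind used to classify oscillating random walks [11, 12], where the tail exponent $1/2$ is critical for jumps toward the origin.

**Lemma 2.** *There are $\gamma\in(0,\gamma_0)$ and a continuous function $\Phi$ on $(0,\infty)$ with*

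$$\int_0^\infty(\Phi(s^{-2})-1)\,ds<0$$

*and the following property. Suppose the starting states of a sequence of descents satisfy $R\to\infty$, $R^{-1/2}\omega^{-99}\le\alpha\to0$ and $\chi\to\chi_\infty\in(0,\infty)$. Then $E\{(\alpha/h_{\rm end})^\gamma\}\to\Phi(\chi_\infty)$.*

*Proof.* Take independent standard exponentials $G_i$ and independent $W_i\sim\mathcal N(a^T\mu,1)$. Put $M_i=1-\eta G_i$ and

$$\Xi=-\eta\sum_{i\ge0}M_0\cdots M_{i-1}\frac{G_iW_i}{M_i}.$$

By (6), the series converges absolutely almost surely and $E\{|\Xi|^{3/4}\}<\infty$. Given the $G_i$, it is a nondegenerate Gaussian. So $\Xi$ has no atoms and $\Pr[\Xi>0]>0$.

At the start, $u/(vB^{3\lambda})\to\infty$. The descent therefore outlasts any fixed number of steps with probability tending to one. Multiply $\alpha$ and $u$ by the product of the signs of all previous factors $M$. By (4), these signed variables, divided by the initial $\alpha$, converge in law over any fixed number of steps to the recursion

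$$\tilde\alpha_{i+1}=\tilde\alpha_i-\eta\tilde u_iG_iW_i/M_i,\qquad \tilde u_{i+1}=M_i\tilde u_i,\qquad (\tilde\alpha_0,\tilde u_0)=(1,\chi_\infty).$$

By (8), step $i$ changes $|\alpha|$ by a relative amount at most $\chi_i\Gamma_i$. By (10), $E\{\sum_{i\ge j}U_i\Gamma_i^{3/4}\}\le Cq^j$. So the total relative change after step $j$ is uniformly small in probability for large $j$. Also by (10), $\chi_{\rm end}\to0$ in probability. Therefore $h_{\rm end}/\alpha$ converges in law to $|1+\chi_\infty\Xi|$.

Lemma 1 gives $E\{(\alpha/h_{\rm end})^{\gamma_0}\}\le2$. For $\gamma<\gamma_0$, uniform integrability now gives the stated limit with

$$\Phi(\chi)=E\{|1+\chi\Xi|^{-\gamma}\}.$$

This function is continuous. Indeed, given the $G_i$, the variance of $\Xi$ is at least $(\eta G_0/M_0)^2$, so $E\{|1+\chi\Xi|^{-\gamma_0}\}$ is locally bounded in $\chi>0$, and uniform integrability applies again.

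Put $I_\pm=\int_0^\infty(|1\pm s^{-2}|^{-\gamma}-1)\,ds$. These integrals converge absolutely. By Fubini's theorem and scaling,

$$\int_0^\infty(\Phi(s^{-2})-1)\,ds=I_+E\{\Xi_+^{1/2}\}+I_-E\{\Xi_-^{1/2}\}.$$

As $\gamma\to0$, dominated convergence gives

$$\frac{I_+}{\gamma}\to-\int_0^\infty\log(1+s^{-2})\,ds=-\pi,\qquad \frac{I_-}{\gamma}\to-\int_0^\infty\log|1-s^{-2}|\,ds=0.$$

Any sufficiently small $\gamma$ therefore works. ∎

### 3.3. Cycles

A *rest state* is a state with $B$ large and

$$B^{-1/2+\lambda}\le u\le vB^{3\lambda},\qquad h\ge B^{-1/2+100\lambda}.$$

Start at such a state. Put $R=B$, write $u_0,h_0,v_0$ for the initial values, and set $u_*=R^{-1/2}/\omega$ and $\kappa=u_*/v_0$. Then

$$1/\kappa=h_0^{1/3}\omega R^{1/6},\qquad \kappa\le\omega^{32},\qquad v_0^3/u_*^2=v_0/\kappa^2=h_0\omega^2. \tag{11}$$

Define $\xi=\alpha/(Bu^3)$ and $\hat M=1+\eta\xi-\eta G$. The *middle range* is $v_0/\ell\le u\le v_0\omega^{-3}$, and the *lower* and *upper* ranges lie on either side of it. A *dive* is a step from the middle range for which

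$$V:=u|\hat M|/u_*\le1.$$

The *quiet stage* runs up to and including the first dive. The following step is the *kick*. A *cycle* consists of the quiet stage, the kick, and a descent.

Let $\Sigma$ be the running sum of $u(1+1/|M|)/h_0$ over the tame steps of the quiet stage. Before the descent, failure means one of the following.

- **(F1)** A step is untame.
- **(F2)** $\Sigma$ exceeds $\omega^{2/3}$.
- **(F3)** No dive occurs in $J=\lceil\ell^7/\kappa\rceil$ steps.
- **(F4)** A step from the upper range gives $u'\le u_*$.
- **(F5)** The dive has $V<\omega^3$, or it starts at a state with $|1+\eta\xi|\le\omega^3$.

**Lemma 3.** *These failures have total probability $\tilde O(\omega^{4/3})$. Each quiet step is a dive with conditional probability at most $C\kappa\ell$. The variable $V$ can be extended to the failure event so that it has density $1+o(1)$, uniformly on $(0,1)$. Without failure, the state after the kick can start a descent and satisfies*

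$$\alpha=h_0(1+\Delta),\qquad B=R(1+o(\omega)),\qquad \chi=(1+o(1))\,\eta\omega^2/V^2,$$

*where $\Delta=o(1)$ and $E\{|\Delta|\}=\tilde O(\omega^2)$.*

*Proof.* **One-step expansion.** We claim that, before each quiet step,

$$|\alpha|=h_0\big(1+\tilde O(\Sigma+\omega^{60})\big),\qquad B=R\big(1+\tilde O(\omega^{4/3})\big),\qquad u_*/2\le u\le\tilde O(h_0\omega^{2/3}). \tag{12}$$

This holds initially by (11). Given (12), we have $|\xi|=(1+o(1))(v_0/u)^3$ and $D=\xi(1+\tilde O(u/h_0))$. Then (4) yields

$$\frac{B'}B=1+\tilde O\Big(u^2+\frac1{Ru}\Big),\qquad u'=u|\hat M|+\tilde O\Big(\frac{(1+|\xi|)u^2}{h_0}\Big). \tag{13}$$

In the middle range, the last error is $\tilde O(\omega^{28}u_*)$ by (11). In the lower range, $|\xi|\ge\ell^3/2$, so $u'\ge cv_0\ell^2$. Together with (F4), these facts preserve the lower bound on $u$ until the dive. The upper bound is preserved because

$$u'=\tilde O(u+v_0^3/u^2)=\tilde O(h_0\Sigma+h_0\omega^2),$$

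where $\Sigma$ now includes the current step.

Since $\eta|H|\le1+|M|$, summing (5) gives the bound on $|\alpha|$. The relative changes in $B$ sum to $\tilde O(\Sigma^2+J/(Ru_*))=\tilde O(\omega^{4/3})$. This proves (12) by induction. Its first two assertions also hold just after the dive.

From (6), (7) and (13) we obtain

$$E\{u'\}\le qu+Cv_0^3/u^2,\qquad \Pr[u'\le t]\le Ct\min(1/u,\ \ell/v_0). \tag{14}$$

For the second bound we used $u'\ge u|M|/2$, and the fact that $u'>v_0$ after a step from the lower range. Since $G$ has bounded density, a step is a dive with $V\le t$ with probability at most $Ct\kappa\ell$.

**Failures (F1), (F2) and (F4).** Failure (F1) has probability $O(J/R)$. By (14), (F4) has probability $O(J\kappa\omega^3)=\tilde O(\omega^3)$.

Integrating the second bound in (14) gives

$$E\{v_0^3/u'^2;\ u'\ge u_*/2\}=\tilde O(v_0/\kappa).$$

Summing the first bound over at most $J$ quiet steps and using (11), we find

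$$E\Big\{\sum u\Big\}\le C(u_0+v_0^3/u_0^2)+\tilde O(v_0/\kappa^2)=\tilde O(h_0\omega^2).$$

On tame steps, $E\{1/|M|\}=O(\ell)$ by (7). Hence $E\{\Sigma\}=\tilde O(\omega^2)$, and (F2) has probability $\tilde O(\omega^{4/3})$.

**Failure (F3).** Choose $K$ so large that $u\ge Kv_0$ implies $|\eta\xi|\le1/2$ and $E\{u'\}\le qu$.

From $u<Kv_0$, one step reaches $u'\ge Kv_0$ with probability at least $c$. In (13), take $G\le1$ if $u/v_0$ is small, and take $G$ in a fixed interval of large values otherwise.

From $u\ge Kv_0$, the chain remains above $Kv_0$ for $\ell^2$ quiet steps with probability $o(1)$. During that time it jumps from above $v_0\ell^3$ to below $Kv_0$ with probability $O(1/\ell)$, by (14).

So from any state, with probability at least $c$, the stage ends or visits $[Kv_0,v_0\ell^3]$ within $\ell^2+2$ steps. From that interval a dive has probability at least $c\kappa/\ell^3$. Splitting $J$ into blocks of length about $2\ell^2$ bounds the probability of (F3) by $e^{-c\ell^2}$.

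**Failure (F5).** A dive with $V<\omega^3$ has total probability $\tilde O(\omega^3)$.

Call a state *exceptional* if $|1+\eta\xi|\le\omega^3$. Such a state has $u\asymp v_0$. It cannot be entered from the lower range, and by (14) it is entered from the upper range with probability $O(\omega^3)$.

Entering it from the middle range requires $|M|\ge c\omega^3$. By (5), (11) and (13), the step then changes $|\alpha|$ and $B$ by factors $1+o(\omega^3)$. Hence

$$u'=(\eta|\alpha|/B)^{1/3}(1+O(\omega^3)).$$

By (13), this confines $G$ to a set of length $O(\omega^3\ell)$ determined by the current state. Allowing also for an exceptional initial state, a dive from an exceptional state has total probability at most $(1+CJ\omega^3\ell)\,C\kappa\ell=\tilde O(\omega^3)$.

**The law of $V$.** A dive occurs exactly when $G$ lies within $u_*/(\eta u)=O(\kappa\ell)$ of $(1+\eta\xi)/\eta$. At a nonexceptional state, this interval lies entirely inside or entirely outside $(0,\infty)$. In the first case, the density of $G$ varies over it by a factor $1+o(1)$. So, given the past and such a dive, $V$ has density $1+o(1)$. If the stage does not reach such a dive, let $V$ be an independent uniform variable.

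**The kick.** After the dive, $u=(1+o(1))u_*V$. Thus $u/h_0=O(\omega^{99})$ and $|\xi|\ge c\kappa^{-3}$, so a tame kick has $M=(1+o(1))\eta\xi$. By (4), it makes $\alpha$ positive and gives

$$u'=(1+o(1))\,\eta|\alpha|/(Ru^2).$$

It changes $|\alpha|$ and $B$ by relative amounts $\tilde O(\omega^{99})$ and $\tilde O(R^{-1/2}\omega^{-2})$. The stated formulas follow from (12) and the bound on $E\{\Sigma\}$.

The new state has $u\le C\omega^{-4}$ and $\bar u\ge c\omega^2h$. Hence $(\bar u/v)^3\ge c\omega^6h_0^2R\ge c\omega^{-194}$, so it is high. ∎

Write $h_+$ and $R_+$ for the values of $h$ and $B$ at the end of the cycle.

**Lemma 4.** *There is $h_*>0$ such that the following hold for large $R$.*

*(i) A cycle fails with probability at most $\omega^{5/4}$. A successful cycle has $\tilde O(\omega R^{1/6})$ steps. Within it, each value of $B$ is at least $1-R^{-1/4}$ times every earlier value.*

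*(ii) $E\{h_+^{-\gamma}\}\le h_0^{-\gamma}(1+C\omega)$. If $h_0\le h_*$, then $E\{h_+^{-\gamma}\}\le h_0^{-\gamma}(1-c\omega)$.*

*(iii) $E\{((R_+/R)^\gamma-1)_+\}\le C\omega$. If $h_0>h_*$, the cycle succeeds with $R_+\ge2R$ with probability at least $c\omega$.*

*Proof.* (i) The failure and length bounds follow from Lemmas 1 and 3 and from (11). The proofs of those lemmas also show that, in a successful cycle,

$$\tau\le\max(2\omega R^{1/2}/V,\ B^{1/2})\ \text{ throughout},\qquad \tau\ge\omega R^{1/2}/(2V)\ \text{ just after the dive}. \tag{15}$$

Since $|d|=\tilde O(1+\tau)$, (4) bounds the relative decrease of $B$ in one step by $\tilde O(R^{-1/2}\omega^{-2})$. The sum over the cycle is less than $R^{-1/4}$.

(ii) Given the state after the kick, put $F=E\{(\alpha/h_+)^\gamma\}-1$. Lemma 1 gives $-1\le F\le\bar\chi^{3/4}$. Lemma 3 then gives

$$E\{(h_0/h_+)^\gamma\}\le1+E\{F\}+o(\omega).$$

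The variable $s=V/(\omega\sqrt\eta)$ has density $(1+o(1))\omega\sqrt\eta$ on its range, and $\chi=(1+o(1))s^{-2}$. Thus $F\le C\min(1,s^{-3/2})$, which is integrable. This gives $E\{F\}\le C\omega$.

As $h_0\to0$ and $R\to\infty$, Lemma 2 gives $F\to\Phi(s^{-2})-1$ uniformly for $s$ in compact subsets of $(0,\infty)$. Use this limit on a large compact interval and the integrable bound outside it. Since failures have probability $o(\omega)$,

$$\limsup\frac{E\{F\}}\omega\le\sqrt\eta\int_0^\infty(\Phi(s^{-2})-1)\,ds<0.$$

(iii) Since $B+r\le B(1+\chi)$, Lemmas 1 and 3 give

$$E\{(R_+/R)^\gamma\}\le(1+o(\omega))\,E\{(1+\chi)^\gamma(1+\bar\chi^{3/4})\}\le1+C\omega.$$

Here we used the integrability of $\min(s^{-2\gamma},s^{-3/2})$. Combining this with (i) proves the first assertion.

If $h_0>h_*$, the event $s\le\sqrt{h_*}/2$ has probability at least $c\omega$ and gives $u\ge1$ after the kick. A next step with $G\ge3/\eta$ then at least triples $B$, by (4). The second assertion follows from (i). ∎

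### 3.4. The law of death

For $0<\beta<1$, put $S_\beta=(h^{-\gamma}+K_\beta)B^{-\beta}$. If $K_\beta\ge1$ is large enough, then for all large $R$ the value at the end of a cycle satisfies

$$E\{S_{\beta,+}\}\le(1-c_\beta\omega)S_\beta. \tag{16}$$

For $h_0\le h_*$ this follows from Lemma 4(i) and (ii). For $h_0>h_*$, the mean of the first term grows by at most $C\omega R^{-\beta}$. By Lemma 4(i) and (iii), the mean of the second falls by at least $c(1-2^{-\beta})K_\beta\omega R^{-\beta}$, which dominates.

Fix $\beta_1=\gamma(1/2-100\lambda)$ and $S=S_{\beta_1}$. If $S$ is small, then $B$ is large and $h\ge B^{-1/2+100\lambda}$. Consequently, the final state of a successful descent is a rest state whenever $S$ is small there.

Index the chain of steps by $j$, and put $\tau_j^*=\max_{i\le j}\tau_i$. Define the shift-invariant event

$$\mathcal E=\{B_j=j^{6+o(1)}\ \text{ and }\ \tau_j^*=j^{3+o(1)}\}.$$

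**Lemma 5.** *There is $\varepsilon>0$ such that $\Pr[\mathcal E]\ge1/2$ from every rest state with $S\le\varepsilon/4$.*

*Proof.* Run successive cycles. Denote their initial values by $R_i,h_i,S_i$, and put $\omega_i=R_i^{-\lambda}$ and $\Lambda_i=\sum_{l<i}\omega_l$. Stop when a cycle fails or when $S_ie^{c\Lambda_i}>\varepsilon$, where $c=c_{\beta_1}$. By (16) and the maximal inequality, the second kind of stop has probability at most $1/4$.

Every cycle that is run has $R_i^{-\beta_1}\le\varepsilon e^{-c\Lambda_i}$. Comparison with an integral therefore gives, for every $\delta>0$,

$$\Lambda_i\le C\log R_i,\qquad \sum_i\omega_iR_i^{-\delta}\le C_\delta\,\varepsilon^{\delta/\beta_1}. \tag{17}$$

For small $\varepsilon$, both $\sum\omega_i^{5/4}$ and $\sum R_i^{-1/4}$ are at most $1/4$. By Lemma 4(i), the run never stops with probability at least $1/2$. We work on this event. On it, $R_i\to\infty$, and $B$ never falls below half of an earlier value.

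Fix $0<\delta<\lambda/2$, and apply (16) with $\beta<\gamma\delta$. Start $S_\beta$ at any cycle, and set it to zero when the run stops or $R_i$ is too small for (16). This gives a nonnegative supermartingale, which is almost surely bounded. Hence $h_i\ge R_i^{-\delta}$ for all large $i$.

By Lemma 4(iii), the event $R_{i+1}>R_i^{1+\delta}$ has conditional probability $O(\omega_iR_i^{-\gamma\delta})$. By Lemma 3, the event $V_i<\omega_iR_i^{-\delta}$ has conditional probability $O(\omega_iR_i^{-\delta})$. By (17) and the conditional Borel–Cantelli lemma, each occurs only finitely often.

The number of steps through cycle $i$ is at most $C\Lambda_{i+1}R_i^{1/6}(\log R_i)^C$. Using (15) and (17), we obtain, for large $j$,

$$j\le B_j^{1/6+2\delta},\qquad \tau_j^*\le B_j^{1/2+2\delta}. \tag{18}$$

For the reverse bounds, let $Q$ be a large power of two. Consider $\lceil Q^{\lambda-\delta}\rceil$ consecutive cycles, beginning with the first that has $R_i\ge Q$. Those that are run have $R_i\ge Q/2$. Three events are unlikely.

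1. *The value of $B$ doubles between the start and the end of the block.* Lemma 4(iii) gives $E\{\sum(\log(R_{i+1}/R_i))_+\}\le CQ^{-\delta}$, so this has probability $O(Q^{-\delta})$.
2. *At least half of the cycles have $h_i\ge R_i^{-\delta}$ and succeed in fewer than $Q^{1/6-\lambda-\delta}$ steps.* By Lemma 3 and (11), each cycle does so with probability $O(Q^{-\delta/2})$. Markov's inequality gives the same bound for the event.
3. *All the cycles succeed with $V_i>Q^{-\lambda+2\delta}$.* This has probability at most $\exp(-Q^\delta/2)$.

These probabilities are summable over $Q$. So for all large $Q$, the block ends before $B$ exceeds $4Q^{1+\delta}$, and it contains at least $Q^{1/6-2\delta}/2$ steps. By (15), it also contains a state with $\tau\ge cQ^{1/2-2\delta}$.

Given a large $j$, apply this with the largest $Q$ such that $4Q^{1+\delta}<B_j$. Combining the result with (18) and letting $\delta\to0$ gives $j=B_j^{1/6+o(1)}$ and $\tau_j^*=B_j^{1/2+o(1)}$. This is $\mathcal E$. ∎

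### 3.5. Arbitrary initial weights

Let $\Pi(\theta)$ be the probability of $\mathcal E$ when the chain starts at $\theta$. Put

$$\Omega_\varrho=\{\theta: w\neq0,\ |\theta-\theta^*|\ge\varrho\}.$$

**Lemma 6.** *If $\varrho>0$ or $\sigma>0$, then $\inf_{\Omega_\varrho}\Pi>0$.*

*Proof.* **Large negative bias.** Fix $C_1\ge1$ and suppose $B^{-1/2+200\lambda}\le u\le C_1$. Then $S\to0$ uniformly as $B\to\infty$. If the state is not high, it is a rest state. If it is high, Lemma 1 gives $E\{S_{\rm end}\}\le CS$, so a descent reaches a rest state with $S\le\varepsilon/4$ with probability $1-o(1)$. In both cases $\Pi\ge1/4$ once $B$ exceeds some $R_1$.

**Bounded threshold.** Fix $T\ge1$, and let $\theta\in\Omega_\varrho$ have $\tau\le T$. For $K>2T$, the unit fires on the whole ball of radius $K/2$ about $Kn$.

The maximum of $|(\theta^*-\theta)^T\bar x|$ on this ball is at least $|\theta-\theta^*|/4$. Half of the maximum is reached or exceeded on a fixed fraction of the ball. If $\sigma>0$, require also that $\nu$ have the same sign as $(\theta^*-\theta)^T\bar x$, with $|\nu|\ge1$. Then, with probability bounded below,

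$$|x|\ge K/2,\qquad |d-y|\ge c(1+|\theta|),$$

where $c$ does not depend on $K$. Taking $K$ large makes $r'$ as large as we wish, with $|b'|\le r'$.

From such a state, take a step with $\zeta\in[3+3/\eta,4+3/\eta]$ and $|z|,|\nu|\le1$. This also has probability bounded below. It gives $B'',r''\in[r',C_1r']$, with $C_1$ independent of $K$, so the first case applies. Hence $\Pi$ is bounded below on $\Omega_\varrho\cap\{\tau\le T\}$ for every $T$.

**All other states.** Fix a large $T\ge2$ with $\eta T^2\ge2$, and let

$$\mathcal K=\{\tau\le T\}\cup\{B>0,\ r\ge(1+B)^{1/2+200\lambda}\}.$$

By the first two cases, $\Pi$ is bounded below on $\mathcal K\cap\Omega_\varrho$. (A point of the second set with $B\le R_1$ has $\tau\le R_1$.) We show that the chain reaches $\mathcal K$ almost surely.

Outside $\mathcal K$, the identity $n^Tw'=r+\eta(d-y)(\tau+\zeta)$ gives

$$\tau|B'-B|=\eta\tau|d-y|\le r+r'. \tag{19}$$

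If two consecutive states lie outside $\mathcal K$, then $|B'-B|\le(B+B')/T^2$. So $B'\le2B$, and (19) gives $|B'-B|\le C(1+B)^{400\lambda}$. Thus $\sqrt{1+B}$ grows by at most a constant per step, and $B_j=O(j^2)$ until $\mathcal K$ is reached.

From any state outside $\mathcal K$, we claim that

$$\Pr[r'\ge2r+\sqrt B]\ge c_0, \tag{20}$$

with $c_0>0$ independent of $\lambda$. By (19), it is enough to have $|d-y|\ge(4/\eta)\max(r/\tau,1)$. Now

$$d-y=\alpha\tau+a^Tz+\bar c+\nu-(r-\alpha)G/\tau.$$

There are three cases.

- If $r\ge\tau$, the requirement excludes only an interval of values of $G$ of length at most $16/\eta$.
- If $r<\tau$ and $|\alpha|\le1/2$, it excludes an interval of length $8/\eta$ for the Gaussian $a^Tz$, whose variance is at least $3/4$.
- If $r<\tau$ and $|\alpha|>1/2$, it holds whenever $G,|z|,|\nu|\le1$, provided $T$ is large.

This proves (20).

If $B\le1$, one step as in (20) enters $\mathcal K$, since otherwise $\tau'\le2\sqrt B\le T$. If $B>1$, then $i$ consecutive such steps outside $\mathcal K$ would give

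$$2^{i-1}\sqrt B\le\big(C(1+i)^2B\big)^{1/2+200\lambda}.$$

This is impossible for $i\ge C+C\lambda\log B$.

So, from time $j$, the chain enters $\mathcal K$ within $O(\log j)$ steps with conditional probability at least $cj^{-C\lambda}$. The constant in the exponent does not depend on $\lambda$, and we take $\lambda$ so small that $C\lambda\le1/2$. These probabilities have a divergent sum over disjoint blocks, so $\mathcal K$ is reached almost surely.

If $\sigma>0$, taking $\varrho=0$ and using the strong Markov property finishes the proof. If $\sigma=0$, every firing input outside $\mathcal K$ has $\eta|\bar x|^2\ge2$. By (3), $|\theta-\theta^*|$ cannot decrease at such a step. The chain therefore enters $\mathcal K$ inside $\Omega_\varrho$, and the same conclusion follows. ∎

**Proof of the theorem.** By Lévy's zero–one law, $\Pi(\theta_j)\to\mathbf 1_{\mathcal E}$ almost surely. By Lemma 6, off $\mathcal E$ the chain eventually stays outside $\Omega_\varrho$. If $\sigma>0$, take $\varrho=0$ to get $\Pr[\mathcal E]=1$. If $\sigma=0$, let $\varrho\to0$ to get $\Pr[\mathcal C\cup\mathcal E]=1$. Lemma 6 also supplies the uniform lower bound on $\Pr[\mathcal E]$.

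It remains to show that $\mathcal E$ implies $\mathcal D$ almost surely. Given the chain of steps, the number $t_j$ of iterations spent at its $j$th state is geometric with parameter

$$p_j=\Pr[\mathcal N(0,1)>\tau_j-\mu^Tn_j].$$

Each of the events $p_jt_j<j^{-2}$ and $p_jt_j>j^2$ has probability at most $j^{-2}$, so each occurs only finitely often. Let $k_j=\sum_{i<j}t_i$. On $\mathcal E$, the Gaussian tail estimate gives

$$\log k_{j+1}=\max_{i\le j}\log(1/p_i)+O(\log j)=\big(\tfrac12+o(1)\big)(\tau_j^*)^2=j^{6+o(1)}.$$

For $k_j\le k<k_{j+1}$, we have $N_k=j$ and $-b_k=B_j=j^{6+o(1)}$. Therefore $N_k=(\log k)^{1/6+o(1)}$ and $-b_k=(\log k)^{1+o(1)}$. ∎

## 4. Conclusions

For the Gaussian signal model of [1] and every step size below $1/\ln2$, single-unit backpropagation has two possible outcomes. The unit converges, or its bias diverges and it fires $(\log k)^{1/6+o(1)}$ times in $k$ iterations. For small steps, the surrogate of [1] eventually describes the converging runs exactly. The dying runs have positive probability from every nonoptimal start, and probability one under Gaussian label noise.

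The results are asymptotic, and the proof uses the unbounded support of the inputs. For small steps, the probability of death may be very small and its onset very late, so there is no conflict with the finite simulations in [1]. We have not treated larger step sizes or multilayer networks.
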